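# The Minimax Price of Tuning Kernel Regression over Graphs in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel regression over graphs (KRG) has a ridge weight and a graph-smoothness weight, and both must be chosen from data. This paper determines how much accuracy is lost by not knowing the best pair. We assume fixed inputs and white Gaussian noise of known variance $\sigma^2$, and we sum the squared error over all training samples and nodes. For every graph on $K\ge2$ nodes and every nonzero kernel matrix, the minimax excess risk over the best-tuned KRG equals $\sigma^2\log(2\Lambda)$ up to absolute constants. Here $\Lambda$ is an explicit integer determined by the kernel and Laplacian spectra. We show that $\Lambda\le3+\log_{16}K$. The price is therefore $O(\sigma^2\log\log K)$ for any number of samples and random Fourier features. This order is attained on lattices of dimension at most three for every nonzero kernel matrix. For kernel matrices whose nonzero eigenvalues are comparable, the order drops to $\sigma^2\log\log\log K$ on four-dimensional lattices, and to $\sigma^2$ in higher dimensions and on expanders.**

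***Index Terms*—kernel regression on graphs, hyperparameter tuning, oracle inequalities, aggregation, minimax regret**

## I. Introduction

Kernel regression over graphs (KRG) predicts a graph signal from an arbitrary input by adding a Laplacian penalty on the outputs to kernel ridge regression [1]. Elias, Gogineni, Martins and Werner [2] made the method scalable using random Fourier features (RFF) and the Kronecker structure of its normal equations. Their analysis treats the ridge weight $\alpha$ and the graph weight $\beta$ as given, while their experiments fit both to data. Here, we ask how closely any data-driven method can match the best pair $(\alpha,\beta)$.

For a single penalty, the answer is known. The estimators then form an ordered family, for which Kneip [3] analyzed selection by Mallows' criterion [4]. Exponential weighting has an excess risk logarithmic in the best risk [5]. The closest work to ours is that of Bellec and Yang [6], who proved that one penalty can be tuned with excess risk $O(\sigma^2)$, where $\sigma^2$ is the noise variance.

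The KRG family is not ordered. On a grid with $q$ values of $\beta$, [6, Theorem 4.1] gives an excess risk of order $\sigma^2(1+\log q)$ over the best grid point. This bound diverges as the grid is refined. General aggregation bounds likewise depend on the number of candidates or on a prior over them [7]–[10]. Shrinkage along several axes is studied in [11], [12]. To our knowledge, the price of tuning KRG has not been determined.

This work determines it for fixed inputs, in-sample squared error, and white Gaussian noise of known variance. For every graph with $K\ge2$ nodes and every nonzero kernel matrix, the price is of order $\sigma^2\log(2\Lambda)$, where $\Lambda$ is a spectral quantity that we call the ladder number. The bounds hold against all pairs $(\alpha,\beta)$ and assume nothing about the target signal. Two consequences follow. First, the cost-free property of [6] fails for KRG, even with one feature on a path graph. Second, the Kronecker structure used in [2] to save computation also limits the price to $O(\sigma^2\log\log K)$.

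The upper bound uses $Q$-aggregation [9], [13] and follows the chaining scheme of [6]. The new step is a bound on the local envelope, in the sense of [14], of the nearly optimal KRG filters. The lower bound hides a weak, spread-out signal at one of many scales, a mechanism familiar from adaptive testing [15].

Section II formulates the problem, and Section III describes the estimator. Section IV proves the matching bounds. Section V evaluates them for specific graphs and kernels. Section VI discusses their scope, and Section VII concludes.

Mathematical notation: matrices are bold uppercase. Arrays indexed by frequency pairs $(i,k)$ are lightface, and their products, absolute values and suprema are entrywise. Unmarked sums run over all pairs, $\|\cdot\|$ is the Euclidean norm, and $1_P$ is the indicator of $P$. The letters $c$ and $C$ denote positive constants that may change between lines, and $A\asymp B$ means $cB\le A\le CB$. Constants are absolute except in Theorem 4 and its proof.

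## II. Background and Problem Formulation

Consider an undirected weighted graph on $K\ge2$ nodes. Its Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_K$ and orthogonal eigenvector matrix $\mathbf U$. Let $\mathbf K\ne\mathbf 0$ be the positive semidefinite kernel matrix of $N$ inputs. With $D$ random features, $\mathbf K=\mathbf Z\mathbf Z^{\mathrm T}$ for some $\mathbf Z\in\mathbb R^{N\times D}$. Denote its nonzero eigenvalues by $\omega_1\ge\dots\ge\omega_\varrho$, collect corresponding orthonormal eigenvectors in $\mathbf V\in\mathbb R^{N\times\varrho}$, and set $u_i=1/\omega_i$.

### A. KRG as a Spectral Filter

For targets $\mathbf T\in\mathbb R^{N\times K}$ and weights $\theta=(\alpha,\beta)\in(0,\infty)^2$, the normal equations in [2] show that the fitted values satisfy
$$(\mathbf K+\alpha\mathbf I_N)\mathbf Y_\theta+\beta\mathbf K\mathbf Y_\theta\mathbf L=\mathbf K\mathbf T .$$
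With $y=\mathbf V^{\mathrm T}\mathbf T\mathbf U$, the solution is $\mathbf Y_\theta=\mathbf V(a_\theta y)\mathbf U^{\mathrm T}$, where
$$a_\theta=\frac1{1+p_\theta},\qquad p_\theta(i,k)=\alpha u_i+\beta\lambda_k. \tag{1}$$

### B. The Price of Tuning

The following assumptions hold throughout.

- **A1**: The graph, the inputs and the random features are fixed or conditioned upon.
- **A2**: $\mathbf T=\mathbf F+\boldsymbol\Xi$, where $\mathbf F$ is an arbitrary unknown matrix and $\boldsymbol\Xi$ has independent $\mathcal N(0,\sigma^2)$ entries with known $\sigma>0$.

The *regret* of an estimator $\widehat{\mathbf F}$ is its excess risk over the best KRG. The *price of tuning* is the minimax regret
$$\Delta=\inf_{\widehat{\mathbf F}}\sup_{\mathbf F}\Big\{\mathrm E\|\widehat{\mathbf F}-\mathbf F\|_{\mathrm F}^2-\inf_\theta\mathrm E\|\mathbf Y_\theta-\mathbf F\|_{\mathrm F}^2\Big\}. \tag{2}$$

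In all derivations we rescale to $\sigma=1$ and work with $y=f+\xi$, where $f=\mathbf V^{\mathrm T}\mathbf F\mathbf U$ and $\xi$ is standard Gaussian. This does not change $\Delta$. Indeed, an estimator $\mathbf V\hat f\mathbf U^{\mathrm T}$ has the same error outside the range of $\mathbf V$ as every $\mathbf Y_\theta$. Conversely, if $\mathbf F=\mathbf Vf\mathbf U^{\mathrm T}$, the data outside that range are independent noise. The risk of KRG becomes
$$R(\theta)=\sum\big[(1-a_\theta)^2f^2+a_\theta^2\big],\qquad R_*=\inf_\theta R(\theta). \tag{3}$$

### C. The Ladder Number

The *passband* of $\theta$ is the possibly empty rectangle
$$P_\theta=\{(i,k):\alpha u_i\le1,\ \beta\lambda_k\le1\}.$$
The *leakage* $\ell$ measures the gain outside the passband, and the *droop* $\delta$ measures the attenuation inside it:
$$\ell(\theta)^2=\sum_{P_\theta^c}p_\theta^{-2},\qquad \delta(\theta)=\sum_{P_\theta}p_\theta .$$

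**Definition 1.** A pair $\theta$ is *critical* if $\ell(\theta)=1$ and $\delta(\theta)\le1$. A *ladder* is a sequence $\theta_1,\dots,\theta_m$ with $\alpha_{j+1}\ge4\alpha_j$ and $\beta_{j+1}\le\beta_j/4$. The *ladder number* $\Lambda$ is the largest length of a ladder of critical pairs with a common passband.

The critical pairs with empty passband are exactly
$$\big(\sqrt{\Phi(x)},\ x\sqrt{\Phi(x)}\big),\qquad \Phi(x)=\sum(u_i+x\lambda_k)^{-2},\quad x>0. \tag{4}$$
Indeed, unit leakage then means $\alpha^2=\Phi(\beta/\alpha)$, and conversely $\Phi>u_1^{-2}$ makes the passband of (4) empty. In particular, $\Lambda\ge1$.

Along a ladder, we write $p_j$ and $a_j$ for $p_{\theta_j}$ and $a_{\theta_j}$. From (1),
$$p_{j'}+p_{j''}\ge4^{\min(j-j',\,j''-j)}\,p_j\qquad(j'\le j\le j''). \tag{5}$$

**Lemma 1.** Let a ladder $\theta_1,\dots,\theta_m$ have common passband $P$, and set $e_j=\min(j-1,m-j)$. Then $t\theta_j$ has passband $P$ whenever $4^{-e_j}\le t\le4^{e_j}$. In particular, $p_j>4^{e_j}$ on $P^c$.

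*Proof.* We have $\alpha_1\le t\alpha_j\le\alpha_m$ and $\beta_m\le t\beta_j\le\beta_1$. If $P$ is nonempty, then $\alpha_1$ and $\alpha_m$ select the same rows, and $\beta_1$ and $\beta_m$ select the same columns. Hence so does $t\theta_j$. If $P$ is empty, then $\lambda_1=0$ forces $\alpha_1u_1>1$, so $t\alpha_ju_1>1$. The last claim follows by taking $t=4^{-e_j}$. □

## III. Self-Tuned KRG Using Aggregation

We combine KRG fits using Mallows' criterion
$$J_\theta=\|(1-a_\theta)y\|^2+2\sum a_\theta,\qquad \mathrm E[J_\theta]=R(\theta)+\varrho K .$$
For a probability vector $w$ on a finite grid of pairs, define
$$\hat f_w=\sum_\theta w_\theta a_\theta y,\qquad S(w)=\sum_\theta w_\theta\|a_\theta y-\hat f_w\|^2 .$$
Since $S(w)=\sum_\theta w_\theta\|a_\theta y\|^2-\|\hat f_w\|^2$, the optimization in Algorithm 1 is a convex quadratic program.

> **Algorithm 1: Aggregated KRG** (data scaled to $\sigma=1$)
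>
> **Initialization:**
> compute $y$ and set $\epsilon=1/\lceil5(\|y\|^2+\varrho K)\rceil$;
> choose a finite $\alpha$-grid whose image is an $\epsilon$-net of the range of $\sum_i(1+\alpha u_i)^{-1}$;
> choose a finite $\beta$-grid whose image is an $\epsilon$-net of the range of $\sum_k(1+\beta\lambda_k)^{-1}$.
>
> **Learning:**
> minimize $\sum_\theta w_\theta J_\theta-\frac14S(w)$ over probability vectors $w$ on the product grid;
> return $\mathbf V\hat f\mathbf U^{\mathrm T}$, where $\hat f=\hat f_w$.

The criterion in [6] has coefficient $1/2$ in place of $1/4$. The smaller coefficient will allow us to restrict attention to pairs whose risk is nearly optimal.

Fix a deterministic $\theta_0$ with $R(\theta_0)\le R_*+1$. Let $b_\theta=a_\theta-a_{\theta_0}$ and $\mathcal L_\theta=\|a_\theta y-f\|^2$, and define
$$W_\theta=\mathcal L_\theta-\mathcal L_{\theta_0}-2(J_\theta-J_{\theta_0})-\tfrac12\|b_\theta y\|^2. \tag{6}$$

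**Lemma 2.** Algorithm 1 satisfies $\|\hat f-f\|^2\le\mathcal L_{\theta_0}+2+\sup_\theta W_\theta$.

*Proof.* First-order optimality of $w$ gives, for every grid point $\eta$,
$$\sum_\theta w_\theta J_\theta-\tfrac14S(w)\le J_\eta-\tfrac14\|a_\eta y-\hat f\|^2 .$$
Changing $\alpha$ alone moves each entry of $a_\theta$ by at most the change in $\sum_i(1+\alpha u_i)^{-1}$, and similarly for $\beta$. Hence some grid point has $\|a_\eta-a_{\theta_0}\|_\infty\le2\epsilon$. Replacing this $\eta$ by $\theta_0$ changes the right-hand side by at most $2\epsilon(\frac52\|y\|^2+2\varrho K)\le1$.

Since $\|a_{\theta_0}y-\hat f\|^2=\sum_\theta w_\theta\|b_\theta y\|^2-S(w)$, we obtain
$$S(w)\ge\sum_\theta w_\theta\big[2(J_\theta-J_{\theta_0})+\tfrac12\|b_\theta y\|^2\big]-2 .$$
Substituting into $\|\hat f-f\|^2=\sum_\theta w_\theta\mathcal L_\theta-S(w)$ proves the claim. □

## IV. Regret Analysis

Define the weighted norm $\|h\|_f^2=\sum h^2(1+f^2)$. For $r\ge1$, let
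$$\Theta_r=\{\theta:\ R(\theta)-R_*+\|b_\theta\|_f^2\le r^2\}.$$
We also write $g_\theta=a_\theta(1-a_\theta)=p_\theta/(1+p_\theta)^2$, which is small wherever the gain is close to zero or one.

### A. Analysis of the Nearly Optimal Filters

**Lemma 3.** If $\theta\in\Theta_r$ and $\|g_\theta\|_f\le6r$, then
$$\sum_{P_\theta^c}a_\theta f^2\le Cr^2,\qquad\delta(\theta)\le Cr^2,\qquad\ell(\theta)\le24r .$$

*Proof.* Drop the subscript $\theta$, and set $h_t=a_{t\theta}-a=(1-t)(1-a)a_{t\theta}$. Then $-h_2$ and $h_{1/2}$ both lie in $[g/2,g]$, and
$$h_2+2h_{1/2}=(1-a)(h_{1/2}-h_2)\in[(1-a)g,\ 2(1-a)g].$$
By (3) and the near-optimality of $\theta$,
$$-r^2\le R(t\theta)-R(\theta)=2\sum h_t\big[a-(1-a)f^2\big]+\|h_t\|_f^2. \tag{7}$$
Adding (7) for $t=2$ to twice (7) for $t=1/2$ yields
$$2\sum(1-a)^2gf^2\le3r^2+7\|g\|_f^2\le Cr^2 .$$
Next, (7) for $t=2$ and the identity $(1-a)g=(1-a)^2g+g^2$ yield
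$$\sum ag\le r^2+2\sum(1-a)^2gf^2+3\|g\|_f^2\le Cr^2 .$$
On $P^c$ we have $p>1$, so $(1-a)^2g\ge a/8$ and $1/p\le4g$. On $P$ we have $p\le2$, so $ag\ge p/27$. The three claims follow. □

The next bound is the main step. It does not depend on the number of frequency pairs or on the size of $f$.

**Proposition 1.** For every $f$ and every $r\ge1$,
$$\Big\|\sup_{\theta\in\Theta_r}|b_\theta|\Big\|_f^2\le C\Lambda r^5. \tag{8}$$

*Proof.* It suffices to bound the maximum over an arbitrary finite set $\Gamma\subset\Theta_r$.

*Step 1: Reduction to ladders.* As in the construction of barycentric spanners [16], choose $\theta',\theta''\in\Gamma$ to maximize $|\det(\theta'-\theta_0,\theta''-\theta_0)|$. If all determinants vanish, take $\theta'=\theta''$ farthest from $\theta_0$. By Cramer's rule, or directly in the collinear case, each $\theta\in\Gamma$ satisfies
$$\theta-\theta_0=c'(\theta'-\theta_0)+c''(\theta''-\theta_0),\qquad|c'|,|c''|\le1 .$$
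Since $p_\theta$ is linear in $\theta$, for every $\eta$ we have
$$|p_\theta-p_\eta|\le5\max_{\zeta\in\{\theta_0,\theta',\theta''\}}|p_\zeta-p_\eta|. \tag{9}$$

Suppose that $\theta\ge\eta/4$ componentwise, and fix a frequency pair. The function $\psi(t)=a_\eta t/(1+p_\eta+t)$ is increasing and concave on $t\ge0$, with $\psi(0)=0$. Every $\zeta$ satisfies
$$|a_\zeta-a_\eta|=\frac{a_\eta|p_\zeta-p_\eta|}{1+p_\zeta}\ge\psi(|p_\zeta-p_\eta|).$$
On the other hand, $p_\eta\le4p_\theta$ implies $1+p_\eta+|p_\theta-p_\eta|\le7(1+p_\theta)$. Together with (9), this gives
$$|a_\theta-a_\eta|\le7\psi(|p_\theta-p_\eta|)\le35\max_{\zeta\in\{\theta_0,\theta',\theta''\}}|a_\zeta-a_\eta|,$$
and therefore
$$|b_\theta|\le36\big(|b_\eta|+|b_{\theta'}|+|b_{\theta''}|\big). \tag{10}$$

Assign each point of $\Gamma$ to the cell $(\lfloor\log_4\alpha\rfloor,\lfloor\log_4\beta\rfloor)$. Pick one point of $\Gamma$ from each cell that is minimal, in the componentwise order, among occupied cells. Every $\theta\in\Gamma$ satisfies $\theta\ge\eta/4$ for some picked point $\eta$.

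Minimal cells are pairwise incomparable. Thus, when the picked points are sorted by $\alpha$, those in odd positions form a ladder, as do those in even positions. By (10), it suffices to prove (8) for a ladder $\theta_1,\dots,\theta_m$ in $\Theta_r$.

*Step 2: Reduction to a common passband.* For $1<j<m$, (5) gives $\max(p_{j-1},p_{j+1})\ge2p_j$. Hence
$$\max\big(|a_j-a_{j-1}|,|a_j-a_{j+1}|\big)\ge\frac1{1+p_j}-\frac1{1+2p_j}\ge\frac{g_j}2 .$$
Any two filters from $\Theta_r$ are within $2r$ in $\|\cdot\|_f$, so $\|g_j\|_f\le6r$. We discard the two endpoints, which contribute at most $2r^2$ to (8).

Writing $P_j=P_{\theta_j}$, we have $|a_j-1_{P_j}|\le3g_j$. It follows that
$$|P_j\triangle P_{j'}|\le(38r)^2 .$$
Now $P_j=\{1,\dots,i_j\}\times\{1,\dots,k_j\}$, where $i_j$ is nonincreasing and $k_j\ge1$ is nondecreasing. Two nonempty passbands differ in $|i_j-i_{j'}|$ entries of the first column and in $|k_j-k_{j'}|$ entries of the first row. Empty passbands occur only at the end. The ladder therefore splits into at most $Cr^2$ runs, each with a common passband.

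*Step 3: One run.* Relabel a run as $\theta_1,\dots,\theta_m$, with passband $P$ and leakages $\ell_j$. Lemma 3 applies to each member. On $P$, (5) gives
$$\max_j(1-a_j)\le p_1+p_m\le9(g_1+g_m).$$
On $P^c$, we use $\max_ja_j^2\le\sum_ja_j^2$, together with $a_j\le1/p_j\le4^{-e_j}$ from Lemma 1. Thus
$$\Big\|\max_j|a_j-1_P|\Big\|_f^2\le Cr^2+\sum_j\ell_j^2+\sum_j4^{-e_j}\sum_{P^c}a_jf^2\le Cr^2+\sum_j\ell_j^2. \tag{11}$$

For $\nu\in\mathbb Z$, let $I_\nu=\{j:4^{\nu-1}<\ell_j\le4^\nu\}$. This set is empty unless $4^\nu<96r$. Consider the indices $j\in I_\nu$ with $e_j\ge|\nu|+C_0\log(2r)$, where $C_0$ is a large absolute constant. By Lemma 1, the rescaled pair $\ell_j\theta_j$ has passband $P$, and hence unit leakage. By (5) and Lemma 3, its droop is at most
$$\ell_j4^{-e_j}\big(\delta(\theta_1)+\delta(\theta_m)\big)\le C\,4^{|\nu|-e_j}r^2\le1 .$$
These rescaled pairs are therefore critical. Their scaling factors differ by a factor less than four, so taking every second one gives a ladder. Consequently, $|I_\nu|\le2\Lambda+2|\nu|+C\log(2r)$, and
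$$\sum_j\ell_j^2\le\sum_{\nu:\,4^\nu<96r}16^\nu|I_\nu|\le C\Lambda r^3 .$$

Finally, $|b_{\theta_j}|\le|b_{\theta_1}|+2\max_{j'}|a_{j'}-1_P|$. By (11), each run contributes at most $C\Lambda r^3$. Summing over the runs proves (8). □

### B. Upper Bound

**Theorem 1.** Under **A1**–**A2**, the output $\widehat{\mathbf F}$ of Algorithm 1 satisfies, for every $\mathbf F$,
$$\mathrm E\|\widehat{\mathbf F}-\mathbf F\|_{\mathrm F}^2\le\inf_\theta\mathrm E\|\mathbf Y_\theta-\mathbf F\|_{\mathrm F}^2+C\sigma^2\log(2\Lambda).$$

*Proof.* We use the following covering theorem [17, Theorem 2.6.7]. If the subgraphs of a function class have bounded Vapnik–Chervonenkis (VC) dimension and the class has envelope $B$, then in $L^2$ of any probability measure it is covered by $(C/\varepsilon)^C$ balls of radius $\varepsilon\|B\|_{L^2}$, for $0<\varepsilon<1$.

The subgraph of $b_\theta$ consists of the triples $(i,k,t)$ with
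$$1-\big(t+a_{\theta_0}(i,k)\big)(1+\alpha u_i+\beta\lambda_k)>0 .$$
These are positivity sets of functions from a vector space of dimension at most three, so their VC dimension is at most three. Apply the covering theorem with the measure proportional to $1+f^2$ and the envelope in (8). For $0<\varepsilon\le1$, the set $\{b_\theta:\theta\in\Theta_r\}$ then has an $\varepsilon$-net in $\|\cdot\|_f$ whose log-cardinality is at most
$$C\log(2\Lambda r/\varepsilon). \tag{12}$$

From (6),
$$\mathrm E[W_\theta]=R(\theta_0)-R(\theta)-\tfrac12\|b_\theta\|_f^2\le1-\tfrac12\big(R(\theta)-R_*+\|b_\theta\|_f^2\big). \tag{13}$$
With $q_\theta=4b_\theta-(a_\theta^2-a_{\theta_0}^2)-b_\theta^2/2$, the centered process is
$$X_\theta=W_\theta-\mathrm E[W_\theta]=\sum\big[q_\theta(\xi^2-1)+2(q_\theta-b_\theta)f\xi\big].$$
We have $X_{\theta_0}=0$ and $|q_\theta-q_\eta|\le5|a_\theta-a_\eta|$. The tail bounds for Gaussian linear and quadratic forms [18, Example 2.12] give, with probability at least $1-4e^{-t}$,
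$$|X_\theta-X_\eta|\le C\|a_\theta-a_\eta\|_f\sqrt t+C\|a_\theta-a_\eta\|_\infty\,t. \tag{14}$$

Connect $\theta_0$ to each $\theta\in\Theta_r$ through its nearest points in the nets of radii $2^{-\nu}$, $\nu=0,1,\dots$ The first link has length at most $r$ in $\|\cdot\|_f$ and at most one in $\|\cdot\|_\infty$. The link at level $\nu\ge1$ has length at most $3\cdot2^{-\nu}$ in both norms.

Set $z=t+\log(2\Lambda r)$, and apply (14) to all links at level $\nu$ with $C(z+\nu)$ in place of $t$. By (12) and a union bound, with probability at least $1-Ce^{-t}/r$,
$$\sup_{\Theta_r}X_\theta\le C(r\sqrt z+z)\le\frac{r^2}8+C\big(t+\log(2\Lambda)\big).$$
This holds simultaneously for $r=1,2,4,\dots$ with probability at least $1-Ce^{-t}$.

Given $\theta$, take the smallest such $r$ with $\theta\in\Theta_r$. By (13), $\mathrm E[W_\theta]\le2-r^2/8$. On the above event, therefore, $\sup_\theta W_\theta\le C(t+\log(2\Lambda))$. Integrating over $t$ and applying Lemma 2 completes the proof. □

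### C. Lower Bound

Suppose that $f$ has independent $\mathcal N(0,\tau(i,k))$ entries, and let $Q_\tau$ be the resulting law of $y$. The posterior mean of $f$ is $\bar ay$, with $\bar a=\tau/(1+\tau)$. By the orthogonality principle, for every $\theta$ the prior-averaged regret of any estimator $\hat f$ is at least
$$\mathrm E_\tau\|\hat f-\bar ay\|^2-\sum(a_\theta-\bar a)^2(1+\tau). \tag{15}$$
Moreover, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(Q_\tau\|Q_0)=\tfrac12\sum\big[\tau-\log(1+\tau)\big]\le\|\tau\|^2/4. \tag{16}$$

**Theorem 2.** Under **A1**–**A2**, for every graph with $K\ge2$ and every $\mathbf K\ne\mathbf 0$,
$$c\,\sigma^2\log(2\Lambda)\le\Delta\le C\sigma^2\log(2\Lambda).$$

*Proof.* The upper bound is Theorem 1. We prove the lower bound in two steps.

*Step 1: A constant bound.* Scale any pair $\theta$ so that $\tau=1/p_\theta$ has norm $1/2$. Then $\bar a=a_\theta$ and $\|a_\theta\|\ge1/3$. For $f=0$ we have $R_*=0$. Averaging the regret at $f=0$ with (15), the worst-case regret of any $\hat f$ is at least
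$$\tfrac12\mathrm E_0\|\hat f\|^2+\tfrac12\mathrm E_\tau\|\hat f-a_\theta y\|^2\ge\tfrac14\int\|a_\theta y\|^2\min(dQ_0,dQ_\tau).$$
By (16) and Pinsker's inequality, the total variation distance between $Q_0$ and $Q_\tau$ is below $3/16$. Since $\mathrm E_0\|a_\theta y\|^4\le3\|a_\theta\|^4$, the Cauchy–Schwarz inequality gives
$$\int\|a_\theta y\|^2(dQ_0-dQ_\tau)_+\le\tfrac34\|a_\theta\|^2 .$$
Hence $\Delta\ge\|a_\theta\|^2/16\ge1/144$.

*Step 2: A logarithmic bound.* Let $M=\lfloor\sqrt\Lambda/2\rfloor$. By Step 1, we may assume $M\ge16$. Take a ladder of $m=\Lambda$ critical pairs with passband $P$, and let $\mathcal J=\{2M,4M,\dots,2M^2\}$.

The restrictions $v_j$ of $1/p_j$ to $P^c$ are unit vectors. For $j\in\mathcal J$, Lemma 1 gives $\|v_j\|_\infty\le4^{-M}$. For $j<j'$ in $\mathcal J$, (5) gives
$$v_jv_{j'}=\frac{v_j+v_{j'}}{p_j+p_{j'}}\le4^{-M}v_{j+M}(v_j+v_{j'}),$$
so that $\langle v_j,v_{j'}\rangle\le2\cdot4^{-M}$.

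Set $\mu=\sqrt{\log M}\ge1$. Draw $j$ uniformly from $\mathcal J$, and use the prior variances
$$\tau_j=\mu v_j\ \text{ on }P^c,\qquad\tau_j=1/(p_1+p_m)\ \text{ on }P .$$
Apply (15) with $\theta=\theta_j/\mu$. On $P^c$, we have $a_\theta=\bar a_j$. On $P$, (5) gives $\bar a_j\le a_\theta\le1$, so
$$(a_\theta-\bar a_j)^2(1+\tau_j)\le1-\bar a_j\le p_1+p_m .$$
The subtracted term in (15) is thus at most $\delta(\theta_1)+\delta(\theta_m)\le2$.

It remains to bound $\mathrm E\|\hat f-\bar a_jy\|^2$ from below. The law of $y$ on $P$ does not depend on $j$. By (16) applied on $P^c$, the mutual information between $j$ and $y$ is at most $\mu^2/4$. Fano's inequality [18] shows that every rule for identifying $j$ errs with probability at least
$$1-\frac{\mu^2/4+\log2}{\log M}\ge\frac12 .$$

For $j'\ne j$ in $\mathcal J$, the difference $h=\bar a_j-\bar a_{j'}$ satisfies
$$\|h\|_\infty\le\mu4^{-M},\qquad\|h\|^2\ge\frac{\mu^2(2-4^{1-M})}{(1+\mu4^{-M})^4}\ge\mu^2 .$$
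Under $Q_{\tau_j}$, the variable $\|hy\|^2$ stochastically dominates $\|h\xi\|^2$. Chebyshev's inequality gives
$$\Pr\big(\|hy\|^2<\mu^2/2\big)\le8\|h\|_\infty^2/\|h\|^2\le8\cdot16^{-M}.$$
Hence, with probability at least $3/4$, every $\bar a_{j'}y$ with $j'\ne j$ is at squared distance at least $\mu^2/2$ from $\bar a_jy$.

Consider the rule that selects the $\bar a_{j'}y$ nearest to $\hat f$. With probability at least $1/4$, it errs while this separation holds. On that event, $\|\hat f-\bar a_jy\|^2\ge\mu^2/8$. Therefore $\Delta\ge(\log M)/32-2$. Together with Step 1, this proves the theorem. □

**Remark 1.** The lower bound applies to all estimators, including cross-validated KRG and methods outside the KRG family. Its source is the region outside the passband. There the best filter gains about $\mu^2$ by passing a small fraction of many weak components, and the data do not reveal which components these are.

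## V. Dependence on the Graph and the Kernel

### A. A Bound Independent of the Kernel

**Theorem 3.** Every graph with $K\ge2$ and every $\mathbf K\ne\mathbf 0$ satisfy $\Lambda\le3+\log_{16}K$. Hence, under **A1**–**A2** and for $K\ge16$,
$$\Delta\le C\sigma^2\log\log K .$$

*Proof.* Take a ladder of $m\ge2$ critical pairs with passband $P$, and let $I=\{i:(i,1)\notin P\}$. Since $\lambda_1=0$ and $\ell(\theta_1)=1$, we have $\sum_{i\in I}(\alpha_1u_i)^{-2}\le1$. The rows in $I$ therefore contribute at most $K16^{2-m}$ to $\ell(\theta_{m-1})^2$.

Every other point of $P^c$ satisfies $\alpha_mu_i\le1<\beta_m\lambda_k$, so $p_{m-1}\ge4\beta_m\lambda_k\ge2p_m$. These points contribute at most $\ell(\theta_m)^2/4=1/4$. Thus $K16^{2-m}\ge3/4$, which gives the claim. □

### B. Three Regimes

A *$d$-dimensional lattice* is a Cartesian product of $d$ unweighted paths of equal length. Its eigenvalues satisfy $\lambda_k\asymp((k-1)/K)^{2/d}$. We call a graph an *expander* if $0<\lambda_K\le C\lambda_2$, and we call the kernel spectrum *flat* if $\omega_1\le C\omega_\varrho$.

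**Theorem 4.** Assume **A1**–**A2** and $K\ge16$. The price of tuning has the following orders. The implied constants depend only on $d$, $s$, $\varepsilon$ and the constants in the hypotheses.

| Case | Graph | Kernel spectrum | Order of $\Delta/\sigma^2$ |
|---|---|---|---|
| (a) | lattice, $d\le3$ | any nonzero spectrum | $\log\log K$ |
| (b) | any connected graph | $\omega_i\asymp\omega_1i^{-s}$, with $s>1/2$ and $\varrho\ge K^\varepsilon$, $\varepsilon>0$ | $\log\log K$ |
| (c) | lattice, $d=4$ | flat | $\log\log\log K$ |
| (d) | expander | $\omega_i\asymp\omega_1e^{-si}$, with $s>0$ and $\varrho\ge\log K$ | $\log\log\log K$ |
| (e) | expander, or lattice with $d\ge5$ | flat | $1$ |

*Proof.* By Theorem 2, it suffices to estimate $\Lambda$. Rescaling $\mathbf K$ or $\mathbf L$ leaves $\Lambda$ unchanged, so we take $\omega_1=1$ and $\lambda_K\asymp1$. By (4), ladders of critical pairs with empty passband, read backwards, correspond to sequences $x_1<\dots<x_m$ with
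$$\Phi(x_{j+1})\le\Phi(x_j)/16,\qquad x_{j+1}^2\Phi(x_{j+1})\ge16\,x_j^2\Phi(x_j). \tag{17}$$

*Cases (a) and (b).* Theorem 3 gives the upper bound. For the lower bound, suppose that a continuous nonincreasing function $G$ has three properties:

- $G$ takes every value in an interval $(G_-,G_+)$.
- $\Phi(x)\asymp G(x)$ whenever $G(x)$ lies in this interval.
- $x^\gamma G(x)$ is nondecreasing for some $0<\gamma<2$.

Choose $x_j$ with $G(x_j)=G_+B^{-j}>G_-$. Then $x_{j+1}/x_j\ge B^{1/\gamma}$, so $x^2G(x)$ grows by a factor of at least $B^{2/\gamma-1}$ at each step. For a large constant $B$, (17) holds. Hence
$$\Lambda\ge c\log(G_+/G_-)-1. \tag{18}$$

In case (a), $4/d>1$, and summing over $k$ gives
$$\Phi(x)\asymp G(x)=\sum_iu_i^{-2}\min\{K,\ 1+K(u_i/x)^{d/2}\}.$$
Thus (18) applies with $\gamma=d/2$ and $G_+/G_-=K$.

In case (b), let $\gamma=2-1/s$. We have $\sum_{i\ge1}(i^s+z)^{-2}\asymp(1+z)^{-\gamma}$ for $z\ge0$, and the terms with $i>\varrho$ contribute at most $C\varrho^{1-2s}$. Therefore $G(x)=\sum_k(1+x\lambda_k)^{-\gamma}$ satisfies
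$$cG-CK\varrho^{1-2s}\le\Phi\le CG .$$
Since the graph is connected, $G$ has range $(1,K)$. Take $G_+=K$ and $G_-=\max(1,C'K\varrho^{1-2s})$ with $C'$ large. Then (18) gives $\Lambda\ge c\log K-C$, which suffices because $\Lambda\ge1$.

*Cases (c)–(e).* Here $\omega_i/\omega_{i+1}$ is bounded, so ladders of critical pairs with a common nonempty passband have bounded length. Indeed, if the passband has $i<\varrho$ rows, then $\alpha\in(\omega_{i+1},\omega_i]$. If it has all rows, then $\beta\lambda_k\le p_\theta\le2\beta\lambda_k$ on its complement, and unit leakage determines $\beta$ within a factor of two. It remains to study (17).

In case (e), $\sum_{k\ge2}\lambda_k^{-2}\le CK$, which gives
$$\Phi(x)\asymp\varrho\big[1+K(1+x)^{-2}\big].$$
At every $x$, either $\Phi\asymp\varrho K$, or $\Phi\asymp\varrho$, or $x^2\Phi\asymp\varrho K$. Each alternative admits boundedly many terms of (17), so $\Lambda\le C$.

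In case (c), for $1\le x\le K$,
$$\sum_{k\ge2}(1+x\lambda_k)^{-2}\asymp\sum_{k=1}^{K-1}\frac1{1+x^2k/K}\asymp\frac{K\log(2+x)}{x^2}.$$
In case (d), $\sum_i(u_i+x)^{-2}\asymp x^{-2}\log(2+x)$ on the same range. Set $A=\varrho$ in case (c) and $A=1$ in case (d). In both cases, $\Phi\asymp AK$ for $x\le1$, $\Phi\asymp A$ for $x\ge K$, and
$$\Phi(x)\asymp A\big[1+Kx^{-2}\log(2+x)\big]\qquad(1\le x\le K).$$
All but boundedly many terms of (17) must therefore lie in $[1,K]$ and satisfy $x^2\Phi(x)\asymp AK\log(2+x)$. This gives $\Lambda\le C\log\log K$. Conversely, the points $x_j=\exp(B^j)\le\sqrt K$ satisfy (17) for a large constant $B$. Thus $\Lambda\asymp\log\log K$. □

**Remark 2.** Case (a) includes a single feature on a path or on a square pixel grid. Either weight alone can then be tuned at price $O(\sigma^2)$ [6], yet the price of tuning both is unbounded in $K$.

## VI. Discussion on Applicability

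The price (2) is a total over $NK$ entries. By Theorem 3, the excess error per entry is $O(\sigma^2\log\log K/(NK))$, uniformly in the number of random features. The recursive least-squares algorithm of [2] reproduces the batch solution, so the same benchmark applies to it at each fixed time.

The product structure of (1) is essential, and it enters in Step 2 of Proposition 1. For comparison, consider two commuting penalties with $p_\theta(j)=\alpha B^{-j}+\beta B^j$, $1\le j\le n$. As $B\to\infty$, the pair $(B^{j-1/2},B^{-j-1/2})$ yields the projection onto coordinate $j$. A single spike of height $c\sqrt{\log n}$ at an unknown position then has bounded oracle risk, while Fano's inequality forces a risk of order $\log n$.

The results have three limitations. They concern the error at the training inputs, although the output of Algorithm 1 is a convex combination of KRG models and can be evaluated anywhere. They require a known noise variance and a fixed kernel, so bandwidth selection is not covered. Finally, neither the constants nor the computation have been optimized. The grid can be taken to have $O(\varrho K/\epsilon^2)$ points, which is polynomial in $\varrho K$ and $\|y\|/\sigma$ but large.

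## VII. Conclusion

For fixed inputs and white Gaussian noise of known variance, the minimax price of tuning both KRG weights is $\sigma^2\log(2\Lambda)$ up to absolute constants. A convex aggregate of KRG fits attains this order. The price is at most of order $\sigma^2\log\log K$ for every kernel matrix, and that order is unavoidable on lattices of dimension at most three. The sharp leading constant and the corresponding price for prediction at new inputs are not determined here.
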